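\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\title{Optimal constants in the median bound\\ for subadditive valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a monotone subadditive valuation $v$ with $v(\emptyset)=0$, and a random set $S'$ that contains each item independently. Let $M$ be a median of $v(S')$, and suppose that no item is worth more than $b$. Feige and Huang [2025] proved that $\E[v(S')] \le \frac32 M + \frac{11}{8} b$. We prove that $\E[v(S')] \le \frac32 M + (\ln 2)\, b$, and give examples showing that neither constant can be lowered.

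When $M \ge 4b$, the second term can be dropped altogether. We show by example that it cannot be dropped for any $M < 2b$. For $M \le b$ we determine the worst case exactly. At $M=b$, where it was known to lie between $1.678M$ and $2.875M$, it is $\gamma M$ for an explicit constant $\gamma \approx 1.865$. The main tool is an inequality for down-closed families, which bounds the expectation of Talagrand's two-point distance in terms of the probability of the boundary of the family.
\end{abstract}

\section{Introduction}\label{sec:intro}

Randomized allocation algorithms often leave an agent with a random part of the bundle that she asked for. The expected value of this part is usually easy to bound from below. A fairness guarantee, however, concerns the value that she actually receives, so one needs to pass from the expectation to the median. In this paper we ask how much is lost in this step when the valuation is subadditive.

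Throughout, $S$ is a finite set of items and $v: 2^S \to \mathbb{R}$ is a \emph{valuation}, by which we mean a function with the following properties.
\begin{itemize}
\item \textbf{Normalization}. $v(\emptyset)=0$.
\item \textbf{Monotonicity}. $v(Y) \le v(Z)$ whenever $Y \subseteq Z$.
\item \textbf{Subadditivity}. $v(Y \cup Z) \le v(Y)+v(Z)$ for all $Y,Z$.
\end{itemize}
The random set $S' \subseteq S$ contains each item $e$ independently, with its own probability $p_e$. For $b>0$ and $M \ge 0$, define
$$G(M,b) = \sup \Big\{ \E[v(S')] \;:\; \Pr[v(S') \le M] \ge \tfrac12, \ \ v(e) \le b \text{ for all } e \in S \Big\},$$
where the supremum is over $S$, $v$ and the sampling probabilities. The first condition holds if $M$ is a median of $v(S')$. In all examples that we use to bound $G$ from below, $M$ is the unique median.

In their work on maximin share (MMS) allocations, Feige and Huang~\cite{FH25} proved the upper bound $\frac32 M+\frac{11}{8}b$, and showed that the constant $\frac32$ is best possible. Their application has $M=b$. For this case they left open whether the bound $\frac{23}{8}M$ is tight, and gave an example with expectation $1.678M$.

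Let $\lambda \approx 1.678$ be the positive solution of $(1+\lambda)e^{-\lambda}=\frac12$, and let $\gamma=\lambda+e^{-\lambda} \approx 1.865$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $b>0$ and $M \ge 0$.
\begin{enumerate}
\item $G(M,b) \le \frac32 M+(\ln 2)\,b$. Every upper bound of the form $c_1 M+c_2 b$ that is valid for all $M$ and $b$ has $c_1 \ge \frac32$ and $c_2 \ge \ln 2$.
\item If $M \ge 4b$ then $G(M,b)=\frac32 M$. If $M<2b$ then $G(M,b)>\frac32 M$.
\item If $M \le b$ then $G(M,b)=\max\{M+(\ln 2)\,b,\ \gamma M\}$. In particular, $G(M,M)=\gamma M$.
\end{enumerate}
\end{theorem}

By part~2, the contribution of the largest item is exactly zero once items are moderately small. For example, if every item is worth less than a sixth of the expectation, then the median is at least two-thirds of the expectation. We do not determine $G(M,b)$ for $b<M<4b$.

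The lower bounds in Theorem~\ref{thm:main} come from two constructions.

\begin{proposition}\label{prop:examples}
For every $c \in (\frac12,1]$ we have $G(M,b) \ge (2-c)M+b\ln(2c)$. If $M \le b$, then also $G(M,b) \ge \gamma M$.
\end{proposition}

For the upper bounds, we consider the family $\A$ of sets of value at most $M$. This family is \emph{down-closed}: it contains all subsets of its members. For a nonempty down-closed family $\A$ and a set $X$, let
$$d(X)=\min_{Y \in \A}|X \setminus Y|, \qquad h(X)=\min_{Y,Z \in \A}|X \setminus (Y \cup Z)|.$$
Thus $d$ is the Hamming distance from $\A$, and $h$ is Talagrand's two-point distance~\cite{Tal95}. The term $\frac{11}{8}b$ in~\cite{FH25} comes from a bound on $\E[h(S')]$. On the other hand, a set with $d=1$ is worth at most $M+b$, and not the $2M$ that their analysis charges for it. We show that this saving can pay for all of $\E[h(S')]$.

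\begin{theorem}\label{thm:distance}
Let $\A$ be a down-closed family with $a=\Pr[S' \in \A]>0$, and write $d=d(S')$ and $h=h(S')$.
\begin{enumerate}
\item If $a \ge \frac12$, then $\E[h] \le \ln\frac1a$.
\item For every $a$, we have $a^2\,\E[h] \le \Pr[d=1]$.
\item If $a \ge \frac12$, then $\E[h] \le 3\Pr[d=1]+2\Pr[d=2]+\Pr[d=3]$.
\end{enumerate}
\end{theorem}

The right hand sides in parts 2 and 3 can be arbitrarily small while $a$ stays near $\frac12$, as happens for the majority function. So these bounds do not follow from estimates that depend only on $a$.

The proof has three steps. First, we use shifting to order the items by their effect on membership in $\A$. Next, we split the sampled set in two by dealing out its items alternately in this order. Finally, we apply induction, conditioning on the first item. The main observation is that forcing this item into one of the two sets increases the expected number of uncovered items by at least twice as much as merely adding it to the sample.

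\subsection{Related work}

Concentration bounds for subadditive functions go back to Talagrand's inequality for control by several points~\cite[Theorem 3.1.1]{Tal95} and to a corollary of it by Schechtman~\cite{Sch03}. Vondr\'ak~\cite{Von10} observed that a subadditive function can be close to either of two values, one twice the other, each with probability about $\frac12$. The tight example of~\cite{FH25} is of this type, and so is one component of our first construction. Comparisons between the median and the expectation with larger constants appear in~\cite{SS24,DLRV24}. Talagrand also proved a sharpened form of his inequality~\cite[Section 3.2]{Tal95}. A limiting case of it gives $\E[h] \le 1.26\ln\frac1a$, which would already replace $\frac{11}{8}$ by about $0.87$. For the binomial and Poisson distributions, $\ln 2$ is the classical bound on the distance between the mean and the median~\cite{Ham95}.

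The $\frac{1}{14\log n}$-MMS guarantee of~\cite{FH25} has been superseded. Li and Sun~\cite{LS26} obtained $\Omega(1/\log^* n)$, and constant fractions are now known~\cite{FF26,Const26}, with $\frac18$ proved by Feige and Fine~\cite{FF26}. We claim no new allocation guarantee. The concentration lemma of~\cite{FH25} remains in use, for example for the Santa Claus problem and Nash social welfare~\cite{CFHLZ26}. Corollary~\ref{cor:sampling} improves its constant to within $10\%$ of the best possible.

Shifting is a standard technique in extremal set theory, and so is the use of interleaved subsequences in shifted families~\cite{Fra87}. Shifting is applied to unions of down-closed families in~\cite{Large25}. Induction over the two sections of a family is Talagrand's method~\cite{Tal95}. Lemma~\ref{lem:sparse} is similar in spirit to the inequality of Nayar and Tkocz~\cite{NT14} for monotone sets under the exponential measure. None of these results is needed for our proofs.

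\section{From families of sets to valuations}\label{sec:valuations}

In this section we derive the upper bounds of Theorem~\ref{thm:main} from Theorem~\ref{thm:distance} and one more lemma. Both are proved in Section~\ref{sec:families}.

If a down-closed family $\A$ contains all singletons, let $\chi(X)$ be the smallest $q \ge 1$ such that $X$ is a union of $q$ members of $\A$.

\begin{lemma}[Covering lemma]\label{lem:cover}
Let $\A$ be a nonempty down-closed family that contains all singletons. If $\Pr[S' \in \A]=(1+\mu)e^{-\mu}$ with $\mu \ge 0$, then $\E[\chi(S')] \le \mu+e^{-\mu}$.
\end{lemma}

We will use the following elementary fact three times. It holds because $(f-g)'$ can change sign only from negative to positive.

\begin{fact}\label{fact:cross}
Let $f,g$ be continuous on a closed interval and differentiable inside it, with $g'>0$ and $f'/g'$ nondecreasing. If $f=g$ at both endpoints, then $f \le g$ on the interval.
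\end{fact}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $\A=\{Y : v(Y) \le M\}$, so that $a=\Pr[S' \in \A] \ge \frac12$. By subadditivity, every set $X$ satisfies
\begin{equation}\label{eq:pointwise}
v(X) \le M+b\,d(X) \qquad\text{and}\qquad v(X) \le 2M+b\,h(X).
\end{equation}

\textbf{Part 1.} Use the first bound for $X \in \A$ and the second for $X \notin \A$. By part~1 of Theorem~\ref{thm:distance},
$$\E[v(S')] \le (2-a)M+b\,\E[h] \le \tfrac32 M+(\ln 2)\,b.$$

\textbf{Part 2.} Suppose that $M \ge 4b$. If $d(X)=k \in \{1,2,3\}$, then $v(X) \le M+kb \le 2M-(4-k)b$. Using this for such sets, and the previous bounds for all other sets, we get
$$\E[v(S')] \le (2-a)M+b\Big(\E[h]-\sum_{k=1}^3(4-k)\Pr[d=k]\Big).$$
By part~3 of Theorem~\ref{thm:distance}, this is at most $\frac32M$.

\textbf{Part 3.} Let $L=\{e : v(e)>M\}$. The restriction of $\A$ to $S \setminus L$ contains all singletons. With $\chi$ defined by this restriction,
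$$v(S') \le b\,|S' \cap L|+M\chi(S' \setminus L).$$
Write $\Pr[S' \cap L=\emptyset]=e^{-\tau}$ and $\Pr[S' \setminus L \in \A]=(1+\mu)e^{-\mu}$. The product of these two probabilities is $a \ge \frac12$. Hence $\mu \le \lambda$ and $\tau \le (1-\theta)\ln 2$, where
$$\theta=\frac{\mu-\ln(1+\mu)}{\ln 2} \in [0,1].$$
Also, $\E|S' \cap L|=\sum_{e \in L}p_e \le \tau$.

We claim that $\mu-1+e^{-\mu} \le (\gamma-1)\theta$. As functions of $\mu$, the two sides agree at $0$ and at $\lambda$. The ratio of their derivatives is a positive multiple of $(1-e^{-\mu})(1+\mu)/\mu$, whose derivative has the sign of $1+\mu+\mu^2-e^{\mu}$. This is nonnegative on $(0,\lambda]$, because $(e^\mu-1-\mu)/\mu^2$ is increasing and equals $(1+\lambda)/\lambda^2<1$ at $\lambda$. So the claim follows from Fact~\ref{fact:cross}. By the covering lemma,
\begin{align*}
\E[v(S')] &\le (1-\theta)(\ln 2)\,b+M\big(1+(\gamma-1)\theta\big)\\
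&=(1-\theta)\big(M+(\ln 2)\,b\big)+\theta\gamma M. \qedhere
\end{align*}
\end{proof}

\begin{remark}
Part~2 of Theorem~\ref{thm:distance} gives a similar result for other quantiles. If $\Pr[v(S') \le M] \ge \alpha>0$ and $M \ge (1+\alpha^{-2})b$, then by~\eqref{eq:pointwise},
$$\E[v(S')] \le (2-\alpha)M+b\,\E[h]-(M-b)\Pr[d=1] \le (2-\alpha)M.$$
\end{remark}

The concentration lemma of~\cite{FH25} is the first statement below with $\frac{8}{23} \approx 0.348$ in place of $\frac1\gamma \approx 0.536$.

\begin{corollary}\label{cor:sampling}
Let $t$ be a positive integer, let $p_e \ge \frac1t$ for all $e$, and let $x=\frac1\gamma\cdot\frac{v(S)}{t}$. If $v(e) \le x$ for all $e$, then $\Pr[v(S') \ge x] \ge \frac12$.

With any constant larger than $\frac{1}{1+\ln 2} \approx 0.591$ in place of $\frac1\gamma$, this statement is false for all large enough $t$.
\end{corollary}

\begin{proof}
Suppose that $\Pr[v(S')<x]>\frac12$. As $v$ takes finitely many values, $\Pr[v(S') \le M]>\frac12$ for some $M<x$. Apply part~3 of Theorem~\ref{thm:main} with $b=x$. Since $1+\ln 2<\gamma$, it gives $\E[v(S')]<\gamma x=v(S)/t$. This contradicts the bound $\E[v(S')] \ge v(S)/t$, which follows by splitting $S$ at random into $t$ parts~\cite{Fei09,FH25}. The second statement is proved in Section~\ref{sec:tight}.
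\end{proof}

\section{Concentration for down-closed families}\label{sec:families}

In this section we prove Theorem~\ref{thm:distance} and Lemma~\ref{lem:cover}. For the induction we need versions of parts 1 and 3 that hold for every $a$. Define
$$\varphi(a)=\begin{cases} \ln\frac1a & a \ge \frac12\\ \ln 2+\frac43\ln\frac1{2a} & a \le \frac12\end{cases}
\qquad\qquad
\psi(a)=\begin{cases} 4a-1 & a \ge \frac12\\ 4a^2 & a \le \frac12.\end{cases}$$
Both functions are continuous and convex. Let $w(k)=4-k$ for $k \in \{1,2,3\}$, and $w(k)=0$ otherwise. We will prove that for every $a>0$,
\begin{equation}\label{eq:goals}
\E[h] \le \varphi(a), \qquad a^2\,\E[h] \le \Pr[d=1], \qquad \psi(a)\,\E[h] \le \E[w(d)].
\end{equation}
Since $\psi(a) \ge 1$ for $a \ge \frac12$, this implies Theorem~\ref{thm:distance}.

\subsection{Reduction to shifted families}\label{sec:shift}

A down-closed family on $[n]$ is \emph{shifted} if it is closed under replacing an item of a member by a larger item that is not in that member.

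\begin{lemma}\label{lem:reduce}
It suffices to prove~\eqref{eq:goals} and Lemma~\ref{lem:cover} for shifted families, with all items sampled with the same probability $p \in (0,1)$.
\end{lemma}

\begin{proof}
Both $\Pr[d=1]$ and $\E[w(d)]$ are nonnegative combinations of the numbers $\Pr[d \le k]-a$. Hence we may modify $\A$ in any way that preserves $a$, makes each of $d$, $h$, $\chi$ stochastically larger, and preserves the property of containing all singletons.

\textbf{Equal probabilities.} For fixed $\A$, all quantities are continuous in the $p_e$. So we may assume that $p_e=1-(1-p)^{n_e}$ for a common $p \in (0,1)$ and positive integers $n_e$. Replace $e$ by $n_e$ copies, each sampled with probability $p$. Put a set of copies in the new family if the corresponding set of items is in $\A$. This is a modification of the allowed kind.

\textbf{Shifting.} Fix $i<j$, and let $\bar Y$ be the image of a set $Y$ under the exchange of $i$ and $j$. Obtain $s(\A)$ from $\A$ by replacing $Y$ with $\bar Y$ whenever $i \in Y$, $j \notin Y$, $Y \in \A$ and $\bar Y \notin \A$. This preserves the number of sets of each size, and keeps the family down-closed. A set $Y$ that contains $i$ but not $j$ is in $s(\A)$ iff both $Y$ and $\bar Y$ are in $\A$. A set $Y$ that contains $j$ but not $i$ is in $s(\A)$ iff at least one of them is. In particular, $s$ respects inclusion of families.

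Write $\A \vee \B=\{Y \cup Z : Y \in \A,\ Z \in \B\}$. We claim that for down-closed families,
$$s(\A) \vee s(\B) \subseteq s(\A \vee \B).$$
Let $W=Y \cup Z$ with $Y \in s(\A)$ and $Z \in s(\B)$, where we may take $Y$ and $Z$ disjoint. Up to symmetry between the two families, there are four cases.
\begin{itemize}
\item Each of $Y,Z$ contains both or neither of $i,j$. Then $Y \in \A$ and $Z \in \B$.
\item $i \in Y$ and $j \notin W$. Then both $W$ and $\bar W$ are in $\A \vee \B$.
\item $j \in Y$ and $i \notin W$. Then at least one of $W,\bar W$ is in $\A \vee \B$.
\item $i \in Y$ and $j \in Z$. Then $Y,\bar Y \in \A$, one of $Z,\bar Z$ is in $\B$, and $W=Y \cup Z=\bar Y \cup \bar Z$.
\end{itemize}
In each case $W \in s(\A \vee \B)$, proving the claim.

Let $\B_k$ be the family of sets of size at most $k$, so that $s(\B_k)=\B_k$. The events $d \le k$, $h \le k$ and $\chi \le k$ are the families $\A \vee \B_k$, $\A \vee \A \vee \B_k$ and $\A \vee \dots \vee \A$. By the claim, replacing $\A$ with $s(\A)$ does not increase their probabilities. Every shift that changes $\A$ increases $\sum_{Y \in \A}\sum_{i \in Y}i$, so repeated shifts end in a shifted family.
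\end{proof}

From now on $\A$ is shifted. We extend the ground set to all positive integers, declaring $Y \in \A$ iff $Y \cap [n] \in \A$, and we identify an infinite set with the increasing sequence of its items. Being shifted and down-closed gives the following property, which we use freely:
$$(y_1,y_2,\dots) \in \A \ \text{ and } \ y_k \le z_k \text{ for all } k \quad\Longrightarrow\quad (z_1,z_2,\dots) \in \A.$$
The sample is now an infinite sequence $X=(x_1,x_2,\dots)$. Its gaps $x_k-x_{k-1}$, with $x_0=0$, are independent geometric random variables.

\subsection{Keeping every $q$-th item}\label{sec:sparse}

Let $F_q(\nu)$ be the probability that a Poisson variable with mean $\nu$ is at least $q$. Its derivative is $F_q'(\nu)=\nu^{q-1}e^{-\nu}/(q-1)!$.

\begin{lemma}\label{lem:sparse}
If $\A$ is shifted and $\Pr[X \in \A]=e^{-\nu}$, then for every $q \ge 2$,
$$\Pr[(x_q,x_{2q},x_{3q},\dots) \notin \A] \le F_q(\nu).$$
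\end{lemma}

\begin{proof}
Let $\Phi(c)=1-F_q(\ln\frac1c)$ for $c \in (0,1]$, and $\Phi(0)=0$. Then $\Phi(1)=1$ and $\Phi'(c)=(\ln\frac1c)^{q-1}/(q-1)!$, so $\Phi$ is increasing and concave. Let $g$ be one gap, and let $g^*$ be a sum of $q$ independent gaps. We will show that every nondecreasing, eventually constant function $f$ from the positive integers to $[0,1]$ satisfies
\begin{equation}\label{eq:onedim}
\E[\Phi(f(g^*))] \ge \Phi(\E[f(g)]).
\end{equation}
This suffices. The indicator of $\A$ is a nondecreasing function of the first $n$ gaps, and does not change when a gap larger than $n$ is increased. It is also unchanged by composition with $\Phi$. The gaps of $(x_q,x_{2q},\dots)$ are independent copies of $g^*$. Applying~\eqref{eq:onedim} to one coordinate at a time gives $\Pr[(x_q,x_{2q},\dots) \in \A] \ge \Phi(e^{-\nu})$, as required.

To prove~\eqref{eq:onedim}, write $1-p=e^{-\delta}$ and $u_j=\Pr[g>j]=e^{-\delta j}$. The variable $g$ is distributed as $\lceil E/\delta \rceil$ for a standard exponential variable $E$. So for independent copies $E_1,\dots,E_q$,
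$$\Pr[g^*>j] \ge \Pr[E_1+\dots+E_q>\delta j]=\Phi(u_j).$$
The function $f$ is a convex combination of finitely many step functions $f_j(k)=\mathbf{1}[k>j]$, where $j \ge 0$ and we allow $j=\infty$. Fix the value of $\E[f(g)]$. The possible weight vectors then form a polytope whose vertices have at most two nonzero entries. The left hand side of~\eqref{eq:onedim} is concave in the weights, so it is minimized at a vertex. Hence we may assume that $f=\theta f_i+(1-\theta)f_j$ with $i<j$. In this case the left hand side equals $\Phi(\theta)\Pr[g^*>i]+(1-\Phi(\theta))\Pr[g^*>j]$, and it remains to show that
$$\Phi\big(u_j+\theta(u_i-u_j)\big) \le \Phi(\theta)\Phi(u_i)+(1-\Phi(\theta))\Phi(u_j).$$
The two sides agree at $\theta=0$ and $\theta=1$. The ratio of their derivatives is a positive multiple of $(\ell(z)/z)^{q-1}$, where $z=\ln\frac1\theta$ and $\ell(z)=-\ln(u_j+(u_i-u_j)e^{-z})$. The function $\ell$ is concave and nonnegative on $[0,\infty)$. Hence $\ell(z)/z$ is nonincreasing in $z$, and so nondecreasing in $\theta$. Fact~\ref{fact:cross} completes the proof.
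\end{proof}

\subsection{Upper bounds on $\E[h]$}\label{sec:h}

For a nonempty shifted family $\A$, deleting the smallest items is the best way to reach $\A$. Hence
$$d(X)=|\{k \ge 1 : (x_k,x_{k+1},x_{k+2},\dots) \notin \A\}|.$$
In place of $h$ we work with
$$H(X)=|\{k \ge 1 : (x_k,x_{k+2},x_{k+4},\dots) \notin \A\}|.$$
In both formulas the counted indices form an initial segment. After deleting the first $H(X)$ items, the two alternating subsequences of the remainder belong to $\A$. Therefore $h \le H$, and it suffices to prove~\eqref{eq:goals} with $\eta=\E[H]$ in place of $\E[h]$.

We use induction on $n$. For $n=0$ we have $a=1$ and $\eta=0$, and there is nothing to prove. For $n \ge 1$, consider the following families of subsets of $\{2,3,\dots\}$:
$$\A_0=\{Y : Y \in \A\}, \qquad \A_1=\{Y : \{1\} \cup Y \in \A\}.$$
Both are shifted and depend on $n-1$ items. We have $\A_1 \subseteq \A_0$, and $\A_1$ may be empty. We write $a_i,d_i,H_i,\eta_i$ for the quantities associated with $\A_i$. Let $Y=(y_1,y_2,\dots)$ be the sample from $\{2,3,\dots\}$, let $Y^+=\{1\} \cup Y$, and let
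$$r=a_0-a_1, \qquad \rho=\Pr[(y_2,y_4,y_6,\dots) \notin \A_1].$$
Note that $a=(1-p)a_0+pa_1$.

\begin{lemma}\label{lem:step}
The following statements hold.
\begin{enumerate}
\item[(a)] $\eta=\eta_0+p\rho$.
\item[(b)] If $Y \in \A_1$ then $d(Y^+)=0$. Otherwise $d(Y^+)=1+d_0(Y)$.
\item[(c)] If $\A_1 \neq \emptyset$, then $\eta_1 \ge \eta_0+2\rho$, and $d(Y^+) \le d_1(Y)$ for every $Y$.
\item[(d)] $\rho \le 1-a_1+a_1\ln a_1 \le (1-a_1)^2$, where $0\ln 0=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The index $k=1$ is counted in $H(Y^+)$ iff $(1,y_2,y_4,\dots) \notin \A$. The remaining indices contribute $H_0(Y)$. This gives~(a), and the same reasoning gives~(b).

For~(c), if $(y_2,y_4,\dots) \notin \A_1$, then both indices $1$ and $2$ are counted in $H_1(Y)$. If $k$ is counted in $H_0(Y)$, then $(y_k,y_{k+2},\dots) \notin \A$. It follows that $(1,y_{k+2},y_{k+4},\dots) \notin \A$, so $k+2$ is counted in $H_1(Y)$. Taking expectations gives the first assertion. For the second, let $k=d_1(Y)$. If $k=0$, use~(b). Otherwise $(1,y_{k+1},y_{k+2},\dots) \in \A$, so $(y_k,y_{k+1},\dots) \in \A$ and $d(Y^+) \le k$.

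Statement~(d) is trivial if $a_1=0$. Otherwise it follows from Lemma~\ref{lem:sparse} with $q=2$, and from $\ln a_1 \le a_1-1$.
\end{proof}

We now prove the three inequalities in~\eqref{eq:goals}, each by its own induction.

\begin{lemma}\label{lem:log}
$\eta \le \varphi(a)$.
\end{lemma}

\begin{proof}
Let $u=a_1/a_0$. Let $c=1$ if $a_0>\frac12$, and $c=\frac43$ otherwise. The left derivative of $\varphi$ at $a_0$ is $-c/a_0$. By convexity, $\varphi(a) \ge \varphi(a_0)+pc(1-u)$.

Suppose first that $u \ge \frac12$, or that $c=\frac43$ and $u \ge \frac14$. Then $\frac23\ln\frac1u \le c(1-u)$, as one checks at the endpoints of the respective interval. By (a), (c) and the induction hypothesis,
\begin{align*}
\eta &\le \left(1-\tfrac p2\right)\eta_0+\tfrac p2\eta_1 \le \varphi(a_0)+\tfrac p2\big(\varphi(a_1)-\varphi(a_0)\big)\\
&\le \varphi(a_0)+\tfrac{2p}{3}\ln\tfrac1u \le \varphi(a).
\end{align*}

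In the remaining cases, by~(a) it suffices to show that $\rho \le c(1-u)$. This is trivial if $u=0$, and also if $c=\frac43$ and $u<\frac14$. So let $a_0>\frac12$ and $0<u<\frac12$. The function $x(1+\ln\frac2x)$ is increasing on $(0,1]$, so by~(d),
$$1-\rho \ge u\,a_0\Big(1+\ln\frac{2}{a_0}\Big) \ge u\cdot\frac{1+\ln 4}{2} \ge u. \qedhere$$
\end{proof}

In the next two proofs we set $u=a_1/a$. We will use
\begin{equation}\label{eq:basic}
r \ge a-a_1=a(1-u), \qquad a\rho \le a(1-ua)^2 \le \frac{4}{27u}.
\end{equation}
The last bound, for $u>0$, holds because $x(1-x)^2 \le \frac4{27}$ on $[0,1]$.

\begin{lemma}\label{lem:boundary}
$a^2\eta \le \Pr[d=1]$.
\end{lemma}

\begin{proof}
By~(b), $\Pr[d=1]=(1-p)\Pr[d_0=1]+pr$. If $d_1(Y)=1$, then $Y \notin \A_1$, so (b) and (c) give $d(Y^+)=1$. Hence $\Pr[d_1=1] \le r$. By~(c) and the induction hypothesis for $\A_1$,
\begin{equation}\label{eq:link}
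a_1^2(\eta_0+2\rho) \le r.
\end{equation}
This holds also when $\A_1$ is empty. Next, $(1-p)r^2 \ge (1-p)^2r^2=(a-a_1)^2$, and therefore
$$a^2=(1-p)a_0^2+p\big(a_1^2-(1-p)r^2\big) \le (1-p)a_0^2+p\,a^2(2u-1).$$
By~(a) and the induction hypothesis for $\A_0$, it thus suffices to prove that
\begin{equation}\label{eq:need}
a^2\big((2u-1)\eta_0+\rho\big) \le r.
\end{equation}

If $u \le \frac12$, then $x(1-ux)$ is increasing on $[0,1]$. So the left hand side of~\eqref{eq:need} is at most $a^2\rho \le a^2(1-ua) \le a(1-u) \le r$.

If $u \ge \frac12$, write $(2u-1)\eta_0+\rho=(2u-1)(\eta_0+2\rho)+(3-4u)\rho$. By~\eqref{eq:link}, the left hand side of~\eqref{eq:need} is at most
$$r-\frac{(1-u)^2}{u^2}\,r+(3-4u)a^2\rho.$$
This is at most $r$ when $u \ge \frac34$. When $u<\frac34$, by~\eqref{eq:basic} it suffices that $4u(3-4u) \le 27(1-u)^3$. With $x=1-u$, the difference between the two sides is
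$$27x^3+16x^2-20x+4=(3x-1)^2(3x+2)+(16x^2-11x+2).$$
This is positive, as the last quadratic has negative discriminant.
\end{proof}

\begin{lemma}\label{lem:three}
$\psi(a)\,\eta \le \E[w(d)]$.
\end{lemma}

\begin{proof}
We have $\E[w(d)]=(1-p)\E[w(d_0)]+pR$, where $R=\E[w(d(Y^+))]$. We bound $R$ in two ways. By~(b) and Lemma~\ref{lem:boundary} for $\A_0$,
\begin{equation}\label{eq:R1}
R \ge 3r+2\Pr[d_0=1] \ge 3r+2a_0^2\eta_0.
\end{equation}
If $\A_1$ is nonempty, then $1 \le d(Y^+) \le d_1(Y)$ for every $Y \notin \A_1$. As $w$ is nonincreasing on the positive integers, $R \ge \E[w(d_1)]$. By~(c) and the induction hypothesis,
\begin{equation}\label{eq:R2}
R \ge \psi(a_1)(\eta_0+2\rho).
\end{equation}
Again this holds also when $\A_1$ is empty. By convexity, $\psi(a) \le (1-p)\psi(a_0)+p\psi(a_1)$. So by~(a) and the induction hypothesis for $\A_0$, it suffices to prove that
$$\psi(a_1)\eta_0+\psi(a)\rho \le R.$$

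If $\psi(a) \le 2\psi(a_1)$, this follows from~\eqref{eq:R2}. Suppose that $\psi(a)>2\psi(a_1)$. The ratio $\psi(x)/x^2$ is nonincreasing and at most $4$. Hence $u<1/\sqrt2$, and $\psi(a_1)<2a^2 \le 2a_0^2$. By~\eqref{eq:R1} and~\eqref{eq:basic}, it remains to show that $\psi(a)\rho \le 3a(1-u)$.

If $\frac13 \le u<1/\sqrt2$, then $u(1-u)>\frac15>\frac{16}{81}$. By~\eqref{eq:basic},
$$\psi(a)\rho \le 4a^2\rho \le \frac{16a}{27u} \le 3a(1-u).$$
If $u \le \frac13$, let $x=\min\{a,\frac34\}$. Then $\psi(a) \le 4ax$ and $\rho \le (1-ux)^2$. For such $u$, the function $x(1-ux)^2$ is increasing on $[0,1]$. Therefore
$$\psi(a)\rho \le 3a\left(1-\tfrac34u\right)^2 \le 3a(1-u). \qedhere$$
\end{proof}

Lemmas~\ref{lem:log}, \ref{lem:boundary} and~\ref{lem:three} prove~\eqref{eq:goals}, and hence Theorem~\ref{thm:distance}.

\begin{remark}
Part~1 of Theorem~\ref{thm:distance} is tight for $\A=\{\emptyset\}$ as the sampling probabilities tend to $0$. It needs some lower bound on $a$. Indeed, if $\A$ consists of the sets of size at most $m$ and $|S'|$ is close to Poisson with mean $5m$, then $\E[h] \ge 3m$, whereas $\ln\frac1a \approx (4-\ln 5)m<2.4m$ for large $m$.
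\end{remark}

\subsection{An upper bound on $\E[\chi]$}\label{sec:chi}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
By Lemma~\ref{lem:reduce} we may assume that $\A$ is shifted. We have $1-a=F_2(\mu)$. We prove by induction on $n$ that
\begin{equation}\label{eq:chi}
\Pr[\chi>q] \le F_{q+1}(\mu) \quad \text{for all } q \ge 1.
\end{equation}
Summing over $q$ then gives $\E[\chi] \le 1+\mu-F_1(\mu)=\mu+e^{-\mu}$. The cases $n=0$ and $q=1$ are immediate, so let $n \ge 1$ and $q \ge 2$.

Define continuous functions $\Theta$ and $\Lambda$ on $[0,1]$ by
$$\Theta(F_2(x))=F_{q+1}(x), \qquad \Lambda(F_1(y))=F_q(y).$$
Their derivatives at these points are $x^{q-1}/q!$ and $y^{q-1}/(q-1)!$, so both functions are increasing and convex. They agree at $0$ and at $1$. If $F_2(x)=F_1(y)$ then $y=x-\ln(1+x)$, and $y/x$ is increasing in $x$. Hence $\Lambda \le \Theta$ by Fact~\ref{fact:cross}.

We use the notation of Section~\ref{sec:h}. The family $\A_0$ contains all singletons, and $\A_1$ is nonempty. Let $s_0=1-a_0=F_2(\mu_0)$, $s_1=1-a_1$ and $s^*=F_1(\mu_0)$. Both $s_1$ and $s^*$ are at least $s_0$. The event $\chi(Y^+)>q$ has two consequences.
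\begin{itemize}
\item $\chi(Y)>q-1$, because $\{1\} \in \A$. By induction, this has probability at most $F_q(\mu_0)=\Lambda(s^*)$.
\item $(y_q,y_{2q},\dots) \notin \A_1$. Otherwise, dealing out $Y^+$ in turn to $q$ sets makes the first set, and hence all of them, members of $\A$. By Lemma~\ref{lem:sparse}, this has probability at most $\Lambda(s_1)$.
\end{itemize}
Let $\ell$ be the tangent line to $\Theta$ at $s_0$. Then $\ell(s_0) \ge \Lambda(s_0)$, and
$$\ell(s^*)=F_{q+1}(\mu_0)+\frac{\mu_0^{q-1}}{q!}\cdot\mu_0e^{-\mu_0}=F_q(\mu_0)=\Lambda(s^*).$$
By convexity, $\Lambda \le \ell$ on $[s_0,s^*]$. As $\ell$ is nondecreasing,
$$\Pr[\chi(Y^+)>q] \le \Lambda(\min\{s^*,s_1\}) \le \ell(s_1).$$
By induction, $\Pr[\chi(Y)>q] \le \Theta(s_0)=\ell(s_0)$. Therefore
$$\Pr[\chi>q] \le (1-p)\ell(s_0)+p\,\ell(s_1)=\ell(1-a) \le \Theta(1-a),$$
which is~\eqref{eq:chi}.
\end{proof}

\section{Tightness of the upper bounds}\label{sec:tight}

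We now prove Proposition~\ref{prop:examples}, and use it to complete the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
\textbf{First construction.} We add a few rare items of value $b$ to a two-level valuation like those of~\cite{Von10,FH25}. Fix $c \in (\frac12,1]$, a number $0<\alpha<\ln(2c)$, and a positive integer $k \ge M/b$. Let $S=U \cup T$, where $U$ and $T$ are disjoint sets of $N$ items each. Sample the items of $U$ with probability $\frac12$, and those of $T$ with probability $\alpha/N$. For an integer $\tau \ge k$, let
$$f(j)=\min\{j,k\}+\min\{\max\{j-\tau,0\},\,k\}, \qquad v(Y)=\frac Mk f(|Y \cap U|)+b\,|Y \cap T|.$$
The function $f$ is nondecreasing, and its increments are at most $1$. If $j \le k$, then $f(i+j) \le f(i)+j=f(i)+f(j)$. If $i,j \ge k$, then $f(i+j) \le 2k \le f(i)+f(j)$. Hence $v$ is a valuation, and every item is worth at most $b$.

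Let $N \to \infty$. By the central limit theorem we can choose $\tau$ so that $f(|S' \cap U|)$ equals $k$ with probability tending to $c$, and equals $2k$ with probability tending to $1-c$. (For $c=1$ take $\tau=N$.) Then $\Pr[v(S')=M] \ge ce^{-\alpha}-o(1)>\frac12$, so $M$ is the unique median. Moreover,
$$\E[v(S')] \to (2-c)M+\alpha b.$$
Letting $\alpha \to \ln(2c)$ gives the first bound.

\textbf{Second construction.} Let $M \le b$ and $0<\mu<\lambda$. Take a set $T$ of $N$ items, each sampled with probability $\mu/N$, and one more item that is always sampled. For nonempty $Y$ let $v(Y)=M\max\{1,|Y \cap T|\}$. This is a valuation, being the maximum of two valuations, and every item is worth $M$. As $N \to \infty$,
$$\Pr[v(S')=M] \ge (1+\mu)e^{-\mu}-o(1)>\tfrac12, \qquad \E[v(S')] \to (\mu+e^{-\mu})M.$$
Letting $\mu \to \lambda$ gives the second bound.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
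Letting $c \to \frac12$ in Proposition~\ref{prop:examples} gives $G(M,b) \ge \frac32M$. Taking $c=1$ gives $G(M,b) \ge M+(\ln 2)\,b$. These imply the optimality of the constants in part~1, by considering $M/b \to \infty$ and $M=0$. Together with the second bound of the proposition, they also give the equalities in parts 2 and~3.

It remains to show that $G(M,b)>\frac32M$ for $M<2b$. For $M \le b$ this follows from $\ln 2>\frac12$. For $b<M<2b$, take $c=b/M$ and put $x=\frac{M}{2b}<1$. Then
$$G(M,b) \ge 2M-b+b\ln\frac{2b}{M}=\frac32M+b\,(x-1-\ln x)>\frac32M. \qedhere$$
\end{proof}

\begin{proof}[Proof of the second statement of Corollary~\ref{cor:sampling}]
Let $c>\frac{1}{1+\ln 2}$. Choose $0<\alpha<\min\{\ln 2,\frac1c\}$ with $1-\alpha c<c$. Take an additive valuation with $v(S)=t$, and sample every item with probability $\frac1t$. There are $\lfloor \alpha t \rfloor$ items of value $c$, and the remaining value is split evenly among very many small items. For large $t$, the small items contribute less than $c$ with probability as close to $1$ as we wish. No item of value $c$ is sampled with probability tending to $e^{-\alpha}>\frac12$. Hence $\Pr[v(S') \ge c]<\frac12$ for all large $t$.
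\end{proof}

\section{Discussion}

We have determined $G(M,b)$ for $M \le b$ and for $M \ge 4b$. Consider the smallest $C$ such that $G(M,b)=\frac32M$ whenever $M \ge Cb$. Our results place $C$ between $2$ and $4$, and we conjecture that $C=2$.

A proof of this conjecture would have to be almost exact on two quite different examples. One is the first construction of Section~\ref{sec:tight}, whose excess over $\frac32M$ vanishes to second order as $M \to 2b$. The other has $b=1$, $M=2$ and $v(S')=\max\{2,|S' \cap T|\}$, where $|S' \cap T|$ is close to Poisson with mean $2.674$. Its expectation is about $2.996$, against a conjectured bound of $3$.

A small gap also remains in Corollary~\ref{cor:sampling}, between $0.536$ and $0.591$. Since $G(M,M)=\gamma M$, no argument that uses only the bound on the items and the inequality $\E[v(S')] \ge v(S)/t$ can improve the constant $\frac1\gamma$. Closing the gap therefore requires comparing the median with $v(S)$ directly.

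\end{document}
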